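# A First-Order Transition in the Zero-Crossing Statistics of Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a long record of a stationary signal has an unusual number of zero-crossings, is the anomaly spread evenly over the record? We study this question for Gaussian time series with summable autocorrelation $A(n)$ and strictly positive spectral density. All their zero-crossing cumulants grow linearly in time, as for a tossed coin. If $A(n)=o(n^{-2})$, we prove that the answer is yes. The condition is sharp. For every $1<\beta\le2$ we construct series with $|A(n)|\sim cn^{-\beta}$ whose cumulant generating function has a corner. A record conditioned on a crossing rate in the resulting gap separates into stretches with higher and lower rates. These series are arbitrarily weak perturbations of a strongly correlated first-order autoregressive model.

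***Introduction.*** Let a record $X_0,\dots,X_n$ of a zero-mean stationary Gaussian time series change sign $m(n)$ times. By Rice's formula [1], $\langle m(n)\rangle=rn$ with $r=\pi^{-1}\arccos A(1)$. Nyberg, Lizana and Ambjörnsson [2] treated the higher cumulants within the Independent Interval Approximation (IIA). They found

$$\kappa_k(n)\simeq K_kn, \tag{1}$$

which is also the growth law for the number of heads in $n$ tosses of a biased coin.

A coin has a further property. If the tosses happen to give $an$ heads, with $a$ far from its expected value, then nearly every long stretch shows heads at rate $a$. Does a Gaussian series that obeys Eq. (1) behave in the same way?

We show that the answer depends on the tail of $A(n)$. Among series with summable correlations and positive spectrum, it is always yes when $A(n)=o(n^{-2})$. It can be no when $A(n)$ is of order $n^{-2}$ or decays as a slower power. The threshold is the endpoint of the range $n^{-\beta}$, $0<\beta<2$, that Ref. [2] singled out as beyond the reach of the IIA.

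***Local zero-crossing rates.*** Write $\gamma(n)$ for the covariance, $A(n)=\gamma(n)/\gamma(0)$, and $f(\theta)=\sum_n\gamma(n)e^{-in\theta}$. We call the series *admissible* if $\sum_n|A(n)|<\infty$ and $f>0$ everywhere. Let $\tau_i$ be the indicator of $X_{i-1}X_i<0$, and put

$$\Lambda(s)=\lim_{n\to\infty}\frac1n\log\langle e^{sm(n)}\rangle .$$

Divide the steps $1,\dots,n$ into consecutive *windows* $B$ of length $L$, ignoring any remainder. The rate of a window is $m(B)/L$, where $m(B)=\sum_{i\in B}\tau_i$. For a set $I\subset[0,1]$, let $U$ be the number of windows with rate in $I$, and define

$$\rho_L(I\,|\,a)=\limsup_{\delta\to0}\,\limsup_{n\to\infty}\Big\langle \frac{LU}{n}\ \Big|\ |m(n)/n-a|<\delta\Big\rangle .$$

This is the share of such windows in a record whose overall rate is $a$. We call $a$ *steady* if $\rho_L(I|a)\to0$ as $L\to\infty$ for every closed set $I$ that avoids $a$.

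**Theorem 1.** *Let $X$ be admissible.*

*(a) $\Lambda(s)$ exists for all real $s$ and is analytic near $0$. For every $k$, $\kappa_k(n)/n\to K_k=\Lambda^{(k)}(0)$.*

*(b) If $A(n)=o(n^{-2})$, or if $\sum_{n\ge1} n|A(n)|<\infty$, then $\Lambda$ is differentiable everywhere and every rate in $(0,1)$ is steady.*

**Theorem 2.** *There are constants $0<a_1<a_2<1$ and $0<\phi_0<1$ with the following property. Fix $\phi\in(\phi_0,1)$ and $\beta\in(1,2]$. There is a family of admissible series, indexed by $g>0$, each the sum of a fixed AR(1) series with coefficient $\phi$ and an independent stationary Gaussian perturbation, such that:*

*(a) $A(n)\sim c_g(-1)^nn^{-\beta}$ with $c_g>0$.*

*(b) As $g\to\infty$, the variance of the perturbation tends to zero and every $K_k$ tends to its AR(1) value.*

*(c) For every large $g$ there is $s_c>0$ with*

$$\Lambda'(s_c-)\le a_1<a_2\le\Lambda'(s_c+).$$

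*Moreover, there are lengths $L_k\to\infty$ such that $\rho_{L_k}([a_1,a_2]\,|\,a)\to0$ for every $a\in[a_1,a_2]$. In particular, no rate in $(a_1,a_2)$ is steady.*

Thus the record can attain an overall rate in $[a_1,a_2]$, but almost none of its windows of length $L_k$ then has such a rate. Replacing $X_i$ by $(-1)^iX_i$ sends $m(n)$ to $n-m(n)$, so there are also examples with a positive tail $cn^{-\beta}$.

We give the main arguments next and defer the technical estimates to the Appendix. The symbols $c,C$ denote positive constants that may change from line to line, $\Phi$ is the standard normal distribution function, and $\xi,\xi_i$ are independent standard normal variables.

***Cutting the record.*** The following comparison takes the place of the independence assumed in the IIA.

**Lemma 1.** *Let $H$ be a real function of the signs of a vector, which changes by at most $b$ when one sign is flipped. For centred Gaussian vectors with covariance matrices $\Sigma,\Sigma'\ge\mathrm{Id}$,*

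$$\big|\log\langle e^H\rangle_\Sigma-\log\langle e^H\rangle_{\Sigma'}\big|\le e^{2b}\sum_{i,j}|\Sigma_{ij}-\Sigma'_{ij}| .$$

*Proof.* Write the vector as $(\xi_i+Y_i)_i$ with $Y$ Gaussian and independent of the $\xi_i$. Averaging over the $\xi_i$ at $Y=y$ gives

$$F(y)=\sum_{\sigma}e^{H(\sigma)}\prod_i\Phi(\sigma_iy_i),\qquad \sigma_i=\pm1. \tag{2}$$

Sum over $\sigma_i,\sigma_j$ first. Since $\Phi(y)+\Phi(-y)=1$ and $|\Phi'|,|\Phi''|\le\frac12$, we get $|\partial_i\partial_jF|\le e^{2b}F$. Along the straight path from $\Sigma$ to $\Sigma'$, the derivative of $\langle F\rangle$ is $\frac12\sum_{ij}(\Sigma'-\Sigma)_{ij}\langle\partial_i\partial_jF\rangle$. Divide by $\langle F\rangle$ and integrate. ∎

An admissible series can be rescaled so that $f\ge1$, and then Lemma 1 applies. To *cut out* a block of $L$ consecutive variables, we set their covariances with all other variables to zero and drop the two boundary terms $\tau_i$. This preserves $\Sigma\ge\mathrm{Id}$ and changes $\log\langle e^H\rangle$ by $O(d(L))$, where

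$$d(L)=1+\sum_{k\ge1}\min(k,L)|A(k)|=o(L).$$

Cutting out all windows gives

$$n^{-1}\log\langle e^{sm(n)}\rangle=L^{-1}\log\langle e^{sm(L)}\rangle+O\big(d(L)/L+L/n\big).$$

Hence the convex function $\Lambda$ exists, and $\log\langle e^{sm(L)}\rangle=L\Lambda(s)+O(d(L))$. The rest of Theorem 1(a) is proved in Appendix A.

Let $P_s$ and $\langle\cdot\rangle_s$ refer to the law of the record reweighted by $e^{sm(n)}$. Take disjoint intervals $B_j$ and numbers $|t_j|\le1$. Cutting out the $B_j$ in both numerator and denominator gives

$$\log\Big\langle e^{\sum_jt_jm(B_j)}\Big\rangle_s=\sum_j\Big\{|B_j|\,[\Lambda(s+t_j)-\Lambda(s)]+O(d(|B_j|))\Big\}. \tag{3}$$

We call a random set *$p$-sparse* if, for every $q$, it contains any $q$ prescribed elements with probability at most $p^q$. We use two facts about such sets:

- The size $U$ of a $p$-sparse set of windows satisfies $\langle2^U\rangle\le(1+p)^{n/L}$.
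- A union of $j$ $p$-sparse sets is $jp^{1/j}$-sparse. Indeed, there are $j^q$ ways to assign $q$ elements to the sets, and some set receives at least $q/j$ of them.

**Lemma 2.** *If $\Lambda'(s)$ exists and lies outside the closed set $I$, then under $P_s$ the windows with rate in $I$ are $e^{-cL}$-sparse for large $L$, uniformly in $n$.*

*Proof.* Treat rates above and below $\Lambda'(s)$ separately. Apply Markov's inequality to Eq. (3), with a small fixed $t_j$ of the appropriate sign. ∎

**Lemma 3.** *Let $\Lambda'(s-)\le a\le\Lambda'(s+)$ and $p>0$. If $\langle2^U\rangle_s\le e^{pn/L+o(n)}$, then $\rho_L(I|a)\le2p$.*

*Proof.* Let $\mathcal C$ be the event $|m(n)/n-a|<\delta$. Choose a small $t>0$ such that $\Lambda$ is differentiable at $s\pm t$, and write $a=\vartheta\Lambda'(s-t)+(1-\vartheta)\Lambda'(s+t)$ with $\vartheta\in[0,1]$.

Use the parameter $s-t$ on the first $\lfloor\vartheta n\rfloor$ steps and $s+t$ on the others. By Eq. (3) and Markov's inequality, $\mathcal C$ then has probability tending to one. This law has density at most $e^{2tn}$ with respect to $P_s$. As $t$ is arbitrarily small, $P_s(\mathcal C)=e^{-o(n)}$.

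On $\mathcal C$, the weight $e^{sm(n)}$ varies by a factor of at most $e^{2|s|\delta n}$. Therefore

$$P(U\ge2pn/L\mid\mathcal C)\le\exp\big[2|s|\delta n-(2\log2-1)pn/L+o(n)\big],$$

which tends to zero when $\delta$ is small. ∎

***Rapidly decaying correlations.*** We now prove Theorem 1(b). Either hypothesis gives $d(L)=o(\log L)$. We show that a corner of $\Lambda$ forces $d(L)\ge c\log L$. The idea is that a switch between two rates costs $O(d(L))$ and can be placed at order $L$ positions.

Suppose that $\Lambda'(s-)<b_-<b_+<\Lambda'(s+)$. For a record of $l$ steps define

$$R^+=\max_{0\le k\le l}[b_+k-m(k)],\qquad R^-=\max_{0\le k\le l}[m(l)-m(l-k)-b_-k],$$

and put $u_l^\pm=\langle e^{-R^\pm}\rangle_s$. One sign flip changes $R^\pm$ by at most 2, so we may cut in the presence of these penalties. Write $d=d(L)$, with $L$ large.

Fix $b\in(b_+,\Lambda'(s+))$, and take $t=Cd/L$ with $C$ large. For a record of $L$ steps, Eq. (3) and convexity give

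$$2\le\langle e^{t(m(L)-bL)}\rangle_s\le1+e^{tL}P_s\big(m(L)\ge bL\big).$$

Thus $m(L)\ge bL$ has probability at least $e^{-Cd}$.

On this event the walk $m(k)-b_+k$ rises by at least $(b-b_+)L$. Its minimum over $[j,L]$ grows with $j$ in steps of at most 1, and it grows only when the minimum is attained at $j$. So $R^+$ vanishes on at least $(b-b_+)L$ of the segments $[j,L]$. Cutting at $j$ and summing over $j$ gives

$$\sum_{l=0}^Lu_l^+\ge Le^{-Cd}. \tag{4}$$

The same bound holds for $u_l^-$, by taking $t<0$ and reading the record backwards.

Next take a record of $n\le2L$ steps. Let $\Delta_j$ be the sum of $R^-$ for the segment $[0,j]$ and $R^+$ for the segment $[j,n]$. Cutting at $j$ gives $\langle e^{-\Delta_j}\rangle_s\ge e^{-Cd}u_j^-u_{n-j}^+$.

By counting the crossings between $j$ and $j'$, we also have

$$\Delta_j+\Delta_{j'}\ge(b_+-b_-)|j-j'|.$$

If $j_0$ minimises $\Delta_j$, then $\Delta_j\ge c|j-j_0|$. Hence $\sum_je^{-\Delta_j}\le C$ for every record. Summing over $j$ and $n$ and using Eq. (4), we obtain $L^2e^{-Cd}\le CL$. This gives $d(L)\ge c\log L$, a contradiction. So $\Lambda$ is differentiable.

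Finally, Jensen's inequality for $\langle\prod_i\Phi(\sigma_iY_i)\rangle$ shows that every sign pattern has probability at least $e^{-Cn}$. Hence $\Lambda(s)\ge\max(0,s)-C$, and each $a\in(0,1)$ equals $\Lambda'(s)$ for some $s$. Lemmas 2 and 3 show that $a$ is steady. ∎

***The perturbed autoregressive model.*** To prove Theorem 2 we work with $x_i=(-1)^iX_i$, so that $\tau_i$ is the indicator of $x_{i-1}x_i>0$. Let $h>0$ be a small constant, and set

$$\alpha=\beta-1,\qquad \epsilon^2=(1-\phi)^2/\phi,$$

$$Q(\theta)=\epsilon^2+4\cos^2(\theta/2),\qquad D(\theta)=h^2+g\,|2\sin(\theta/2)|^\alpha .$$

We give $x$ the spectral density

$$f_x=\Big[\epsilon^2+4\cos^2(\theta/2)\frac D{1+D}\Big]^{-1}=\frac1Q+\frac{Q-\epsilon^2}{Q(\epsilon^2+QD)} . \tag{5}$$

In terms of $X$, the term $1/Q$ is the AR(1) model with coefficient $\phi$. The second term is nonnegative and is the perturbation. Parts (a) and (b) of Theorem 2 are checked in Appendix E.

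We represent the perturbation by a slowly varying field. The standard Fourier expansion

$$|2\sin(\theta/2)|^\alpha=2\sum_{n\ge1}J(n)(1-\cos n\theta),\qquad J(n)=\frac{\sin(\pi\alpha/2)}\pi\int_0^1t^{n-1-\alpha/2}(1-t)^\alpha dt, \tag{6}$$

has $J(n)\sim cn^{-\beta}$. Since $\beta\le2$, we have $J(n)\ge cn^{-2}$.

Place the $x_i$ on a ring of even length $N$, and attach a variable $Z_i$ to the bond $(i-1,i)$. Let $\mathbb G$ be the Gaussian law with density proportional to

$$\exp\Big[-\frac{h^2}2\sum_iZ_i^2-\frac g2\mathcal E(Z)\Big],\qquad \mathcal E(Z)=\sum_i\sum_{n\ge1}J(n)(Z_i-Z_{i+n})^2 .$$

Its inverse covariance has eigenvalues $D(2\pi j/N)$. Define the symmetric kernel

$$T_{s,z}(x,x')=\Phi'(x+x'-z)\exp\Big[-\frac{\epsilon^2}4(x^2+x'^2)+s\mathbf 1_{\{xx'>0\}}\Big]$$

and the *ring law*

$$\Xi(s)^{-1}\prod_iT_{s,Z_i}(x_{i-1},x_i)\,dx\,\mathbb G(dZ), \tag{7}$$

where $\Xi(s)$ is the normalisation.

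At $s=0$, integrating out $Z$ leaves a Gaussian vector with covariance eigenvalues $f_x(2\pi j/N)$. Its covariance is the $N$-periodisation of that of $x$, so the two covariance matrices differ by $O(d(N))=o(N)$ in the sum of Lemma 1. In particular,

$$N^{-1}\log[\Xi(s)/\Xi(0)]\to\Lambda(s). \tag{8}$$

***Constant fields.*** When $g$ is large, $Z$ is nearly constant over long stretches. We therefore consider

$$\lambda(s,z)=\log\|T_{s,z}\|,\qquad \Psi(s)=\sup_z\big[\lambda(s,z)-h^2z^2/2\big],$$

where $\|\cdot\|$ is the operator norm on $L^2(\mathbb R)$. Let $w(z)=\langle|z+\xi|\rangle$.

**Lemma 4.** *If $v=e^s-1\in[0,1)$, then for all $z$ and $\epsilon$,*

$$\lambda(s,z)\le\tfrac12\big[vw(z)/(1-v)\big]^2. \tag{9}$$

*If $h$ is small enough, and then $\epsilon$ is small enough,*

$$\big|\lambda(s,z)-\tfrac12s^2w(z)^2\big|\le h^2/100\qquad\text{for }h/2\le s\le3h,\ |z|\le2000. \tag{10}$$

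The proof is in Appendix B. We fix such an $h\le10^{-3}$. We choose $\phi_0$ so that Eq. (10) and $\epsilon\le h$ hold for $\phi>\phi_0$, and put

$$a_1=30h,\qquad a_2=50h,\qquad s_1=h\sqrt{1.0001}.$$

The function $w$ satisfies $z^2\le w^2\le1+z^2$ and $w(0)^2=2/\pi$. Also $w-|z|=2\langle(\xi-|z|)_+\rangle\le2\Phi'(z)/z^2$, so $w^2-z^2\le0.01$ for $|z|\ge3$. As $s$ passes $h$, the best field therefore jumps from small to large values, and intermediate values never compete.

Quantitatively, Eq. (10) gives, for $h/2\le s\le s_1$,

$$\Psi(s)\ge\lambda(s,0)\ge0.06h^2,\qquad \lambda(s,z)-h^2z^2/2\le0.03h^2\quad\text{if }3\le|z|\le11. \tag{11}$$

Equation (9), and Eq. (10) at $z=2000$, give

$$\Psi(0.9h)\le h^2/2,\qquad \Psi(s_1)\ge199h^2. \tag{12}$$

To connect the field with the crossing rate we use three observables:

$$\begin{aligned}
\chi_1(z,\tau)&=(h\tau-21h^2)\mathbf 1_{\{|z|<3\}},\\
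\chi_2(z,\tau)&=0.03h^2\,\mathbf 1_{\{3\le|z|\le11\}},\\
\chi_3(z,\tau)&=(60h^2-s\tau)\mathbf 1_{\{|z|>11\}}.
\end{aligned}$$

Let $T_{s,z}e^{\chi_j}$ denote the pointwise product of kernels. For $h/2\le s\le s_1$ and all $z$,

$$\log\|T_{s,z}e^{\chi_j}\|-h^2z^2/2\le\Psi(s). \tag{13}$$

For $j=1$ this holds because $\lambda(s+h,z)\le21h^2$ when $|z|<3$. For $j=2$ it follows from Eq. (11). For $j=3$ it follows from $\lambda(0,z)\le0$ and $11^2/2>60$.

***Forbidden local rates.*** The next two lemmas, proved in Appendices C and D, carry this picture over to finite $g$. Their averages and probabilities refer to the ring law.

**Lemma 5.** *Given $\eta>0$, the following hold for all large $g$ and then all large even $N$.*

*(i) $|N^{-1}\log\Xi(s)-\Psi(s)|\le\eta/2$ for $|s|\le2h$.*

*(ii) $\langle\exp\sum_{i\in S}\chi_j(Z_i,\tau_i)\rangle\le e^{\eta|S|}$ for $h/2\le s\le s_1$, $j=1,2,3$, and every set $S$ of bonds.*

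*(iii) $\langle e^{\mathcal L(Z)}\rangle\le e^{W/(2g)}$ for every linear form $\mathcal L$ with $\mathcal L^2\le W\mathcal E$.*

For the proof of Theorem 2(c) we take $\eta=h^3/1000$.

**Lemma 6.** *There are $L_k\to\infty$ and $p_k\to0$ such that the following holds for all large $g$, all $s\in[h/2,s_1]$, and all large multiples $N$ of $4L_k$. In each window of length $L_k$ outside a $p_k$-sparse set, one of the two conditions $|Z_i|<7$ and $|Z_i|>7$ holds on all but a fraction $h/5$ of the bonds.*

*Proof of Theorem 2(c).* Let $s\in[h/2,s_1]$ and $L=L_k$. By Lemma 5(ii), the windows with $\sum_{i\in B}\chi_j>2\eta L$ are $e^{-\eta L}$-sparse for each $j$. Consider a window outside these three sets and outside the set in Lemma 6.

The bound on $\chi_2$ shows that at most a fraction $h/15$ of its bonds have $3\le|Z_i|\le11$. This leaves two possibilities:

- All but a fraction $h$ of the bonds have $|Z_i|<3$. The bound on $\chi_1$ gives $m(B)/L\le21h+2\eta/h+h<a_1$.
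- All but a fraction $h$ have $|Z_i|>11$. The bound on $\chi_3$ gives $m(B)/L\ge[60h^2(1-h)-2\eta]/s>a_2$.

The windows with rate in $I=[a_1,a_2]$ are therefore $p_k'$-sparse, with $0<p_k'\to0$.

We pass from the ring to the stationary series by Lemma 1, with $H=s\sum_i\tau_i+U\log2$. Removing the closing bond and rounding $n$ to a multiple of $4L_k$ changes $H$ by an amount bounded in $n$. Hence

$$\langle2^U\rangle_s\le e^{p_k'n/L_k+o(n)}\qquad\text{for }h/2\le s\le s_1. \tag{14}$$

Equations (8), (11) and (12), Lemma 5(i) and convexity give

$$\Lambda'(h/2\,+)\le\frac{h^2/2+\eta}{0.4h}<a_1,\qquad \Lambda'(s_1-)\ge\frac{198h^2}{s_1-0.9h}>a_2 .$$

So each $a\in[a_1,a_2]$ lies in $[\Lambda'(s-),\Lambda'(s+)]$ for some $s\in(h/2,s_1)$. Lemma 3 gives $\rho_{L_k}(I|a)\le2p_k'\to0$.

Suppose that $\Lambda'(s)$ existed and lay in $(a_1,a_2)$. Lemma 2 would give $\langle U\rangle_s\ge n/(2L_k)$ for large $k$ and $n$. By Jensen's inequality, this contradicts Eq. (14). The nondecreasing function $\Lambda'$ must therefore jump across all of $(a_1,a_2)$ at a single point $s_c\in(h/2,s_1)$. ∎

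***Discussion.*** No model with independent intervals can reproduce this corner. If the intervals have a probability distribution $\psi(n)$ with finite mean, then for $s>0$ the function $\Lambda(s)>0$ solves $e^s\sum_n\psi(n)e^{-n\Lambda}=1$. It is analytic there by the implicit function theorem.

The function $\Lambda$ is, up to sign, the partial-survival exponent of Majumdar and Bray [3]. Majumdar [4] solved a moving-average example exactly. Ehrhardt, Majumdar and Bray [5] expanded the exponent in powers of $A(n)$ and used a transfer operator for AR(1). On the rigorous side, Donsker and Varadhan [6] proved a process-level large deviation principle for Gaussian sequences, and Basu, Dembo, Feldheim and Zeitouni [7] proved exponential concentration of the number of sign changes.

Feldheim, Feldheim and Priya [8] found a different transition in continuous time. For band-limited processes, the decay of the probability changes from exponential to Gaussian at the crossing rates set by the band edges. They also asked for a description of the conditioned process. The transition here occurs with a strictly positive spectrum and lies entirely within the exponential regime.

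Our methods come from long-range spin chains, where the role of inverse-square decay is classical [9, 10]. The proof of Theorem 1(b) is an energy–entropy argument in the tradition of Thouless and of Simon and Sokal [11]. Berbee [12] has related uniqueness criteria for finite-state chains. Lemma 5 uses reflection positivity [13].

The strategy of deducing a jump from a mean-field gap follows Biskup, Chayes and Crawford [14], whose one-dimensional results require an exponent strictly below 2. To reach $\beta=2$, Lemma 6 combines reflection positivity with a block recursion modelled on that of Duminil-Copin, Garban and Tassion [15]. Cassandro, Merola and Vares [16] treated magnetic order for a Kac model with an inverse-square tail.

Theorem 2 is an existence result. It does not say that every slowly decaying autocorrelation produces a corner, and its constants are far from optimal. Correlated fractional Gaussian noise is not admissible, so neither theorem covers it.

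***Summary and outlook.*** Linear cumulants do not guarantee that zero-crossings behave like coin tosses. For Gaussian series with summable correlations and positive spectrum, every crossing rate in $(0,1)$ is realised evenly if $A(n)=o(n^{-2})$. A tail of order $n^{-2}$ can already open a gap of unsteady rates, while changing any finite number of the $K_k$ by arbitrarily little. It remains open to characterise the spectra that have such a gap, and to find the corresponding threshold for smooth processes in continuous time.

## Appendix

### A. Linear growth of the cumulants

We show that $\langle e^{sm(n)}\rangle$ has no zeros in a complex disc around $0$ whose radius depends only on $\sum_n|\gamma(n)|/\min f$. The use of the heat flow follows Brydges and Kennedy [17].

Normalise so that $\min f=1$. Take $F$ from Eq. (2) with $H=sm(n)$, and put $v=e^s-1$. On the tube $\max_i|\operatorname{Im}y_i|\le1$, the function $\Phi$ and each of its derivatives are bounded.

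Let $l_i(\pm)$ be the sum in Eq. (2) over the signs to the left of $i$, given $\sigma_i=\pm$. The ratio $\varrho_i=l_i(+)/l_i(-)$ starts from $\varrho_0=1$. With $p=\Phi(y_i)$,

$$\frac{l_{i+1}(-)}{l_i(-)}=1+p[(1+v)\varrho_i-1],\qquad \varrho_{i+1}-1=\frac{v(1-p-p\varrho_i)}{1+p[(1+v)\varrho_i-1]} .$$

For small $|s|$, induction gives $|\varrho_i-1|\le C|s|$. The same holds for the ratio $\varrho_i'$ built from the right. As a function of $y_i$, $F$ is proportional to $1+(\varrho_i\varrho_i'-1)\Phi(y_i)$. Hence, on the tube,

$$|1/F|\le2^{n+1},\qquad |\partial_iF/F|\le\varepsilon:=C|s|, \tag{15}$$

with $C$ an absolute constant.

Let $Y_t$ be a real Brownian motion with covariance $t\Gamma$, where $\Gamma=\Sigma-\mathrm{Id}$. The absolute row sums of $\Gamma$ are at most $R=\sum_n|\gamma(n)|$. Put $F_t(y)=\langle F(y+Y_t)\rangle$ and assume $2R\varepsilon\le1$. We claim that $F_t$ obeys Eq. (15) on

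$$\Omega_t=\{\max_i|\operatorname{Im}y_i|\le1-2R\varepsilon t\},\qquad0\le t\le1.$$

Suppose this holds up to time $t_0$ with both bounds doubled. Start from a point of $\Omega_{t_0}$ and solve

$$dy=\Gamma\nabla\log F_{t_0-t}(y)\,dt+dY_t.$$

The noise is real and each component of the drift has modulus at most $2R\varepsilon$. So $y$ stays in $\Omega_{t_0-t}$. Since $F_t$ solves the heat equation, Itô's formula shows that $1/F_{t_0-t}(y)$ and $(\partial_iF_{t_0-t}/F_{t_0-t})(y)$ are bounded martingales. Taking expectations at time $t_0$ recovers the undoubled bounds.

For fixed $n$, $F_t$ and its gradient are continuous in $t$, uniformly on the tube. The doubled bounds therefore persist for a further time independent of $t_0$, and the claim follows.

Thus $\langle e^{sm(n)}\rangle=F_1(0)\ne0$. The analytic functions $n^{-1}\log\langle e^{sm(n)}\rangle$ vanish at $0$ and have real part at most $|s|$, so they form a normal family. By Vitali's theorem they converge to $\Lambda$ together with all derivatives. This completes the proof of Theorem 1(a).

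### B. The transfer operator at weak coupling

Lemma 4 is a version of the weak-coupling law for a one-dimensional potential well [18]. We first take $\epsilon=0$. A positive $\epsilon$ only lowers the kernel, so Eq. (9) then follows for all $\epsilon$. Note that

$$\iint_{xx'>0}\Phi'(x+x'-z)\,dx\,dx'=w(z).$$

*Upper bound.* Consider the Markov chain $x_i=z-x_{i-1}+\xi_i$. From any starting point, $x_{k-1}$ is Gaussian with variance $k-1$. Hence $P(\tau_k=1)\le u_k$, where $u_1=1$ and $u_k=w/\sqrt{2\pi(k-1)}$ for $k\ge2$. For $t>0$ we have $\sum_ku_ke^{-tk}\le1+w/\sqrt{2t}$.

We apply the Schur test, expand the product below, and use the Markov property:

$$\|T_{s,z}\|^n\le\sup_{x_0}\Big\langle\prod_{i=1}^n(1+v\tau_i)\Big\rangle\le e^{tn}\sum_{j\ge0}\big[v(1+w/\sqrt{2t})\big]^j .$$

The series converges when $\sqrt{2t}>vw/(1-v)$. This gives Eq. (9).

*Lower bound.* Use the unit trial function $\sqrt b\,e^{-b|x-z/2|}$. The kernel at $s=0$ contributes

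$$\langle(1+b|\xi|)e^{-b|\xi|}\rangle\ge1-b^2/2.$$

The remaining part contributes $vb[w-O(b)]$, uniformly for bounded $z$. With $b=vw$ we get $\|T_{s,z}\|\ge1+v^2w^2/2-O(v^3)$.

For small $h$, the two bounds give Eq. (10) with error $O(h^3)$. At fixed $h$, the trial value is continuous as $\epsilon\to0$, uniformly on the compact range of $(s,z)$. This proves Lemma 4.

### C. Estimates on the ring

Here we prove Lemma 5.

*Lower bound on $\Xi$.* Shift $Z_i\to z+Z_i$, and apply Jensen's inequality to the $\mathbb G$-average at fixed $x$. The terms linear in $Z$ average to zero, so

$$\Xi(s)\ge\operatorname{tr}(T_{s,z}^N)\exp\Big[-\frac N2\big(h^2z^2+\langle Z_0^2\rangle_{\mathbb G}\big)\Big].$$

Since $N$ is even, the trace is at least $e^{N\lambda(s,z)}$. As $N\to\infty$, $\langle Z_0^2\rangle_{\mathbb G}\to\int D^{-1}d\theta/2\pi$, and this tends to zero as $g\to\infty$.

*Upper bound on $\Xi$.* Let $T_z$ stand for $T_{s,z}$ or, when $h/2\le s\le s_1$, for $T_{s,z}e^{\chi_j}$. Because $\epsilon>0$, its Hilbert–Schmidt norm is bounded uniformly in $z$ and $s$. By this boundedness and Eq. (13), there is $\mu\in(0,h^2)$ such that

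$$\log\|T_z\|\le\Psi(s)+\eta/4+\mu z^2/2\qquad\text{for all }z.$$

Bound two factors of the trace by Hilbert–Schmidt norms and the others by operator norms. Then

$$\Big\langle\operatorname{tr}\prod_iT_{Z_i}\Big\rangle_{\mathbb G}\le Ce^{N(\Psi(s)+\eta/4)}\prod_{j=1}^N\Big(1-\frac\mu{D(2\pi j/N)}\Big)^{-1/2}.$$

By dominated convergence, $N^{-1}$ times the logarithm of the last product vanishes as $N\to\infty$ and then $g\to\infty$. This proves (i). It also proves (ii) when $S$ is the whole ring.

*Reflection.* We follow Ref. [13]. Give each bond a label $\ell_i$, consisting of a real shift $u_i$ and a choice of whether to insert $e^{\chi_j(Z_i,\tau_i)}$. Let $\Xi(\ell)$ be the total weight in Eq. (7) with these insertions and with $\mathcal E(Z)$ replaced by $\mathcal E(Z-u)$.

Fix $x_0$ and $x_{N/2}$. The two halves of the ring then interact only through

$$\exp\Big[g\sum_{i,i'=1}^{N/2}J_N(i+i'-1)(Z-u)_i(Z-u)_{1-i'}\Big],\qquad J_N(k)=\sum_{l\in\mathbb Z}J(|k+lN|).$$

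By Eq. (6), $J_N(k)$ is a positive mixture of the functions $t^k+t^{N-k}$. So the matrix $J_N(i+i'-1)$ is positive semidefinite, and the displayed exponential is a positive semidefinite kernel. The Cauchy–Schwarz inequality gives

$$\Xi(\ell)^2\le\Xi(\ell^+)\,\Xi(\ell^-),$$

where $\ell^\pm$ are obtained by reflecting the labels of one half onto the other. The same holds for every rotation of the cut.

This implies the chessboard estimate

$$\Xi(\ell)\le\prod_i\Xi(\ell_i,\dots,\ell_i)^{1/N}. \tag{16}$$

To see this, maximise the ratio of the two sides over all strings made from the given labels. Both reflections of a maximiser are maximisers. Repeated reflection lengthens a run of equal labels until the string is constant, and there the ratio is 1.

With $u=0$, Eq. (16) reduces (ii) to the case of the whole ring.

With no insertions, constant shifts leave $\mathcal E$ unchanged. Equation (16) then reads $\langle e^{g\mathcal E(u,Z)}\rangle\le e^{g\mathcal E(u)/2}$, where $\mathcal E(\cdot,\cdot)$ is the bilinear form. If $\mathcal L^2\le W\mathcal E$, then $\mathcal L=g\mathcal E(u,\cdot)$ for some $u$ with $\mathcal E(u)\le W/g^2$. This proves (iii).

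### D. Long windows do not mix small and large fields

Here we prove Lemma 6. Let $V$ be either $Z-7$ or $-Z-7$. It suffices to show that, outside a sparse set of windows, $V$ has one strict sign on all but a fraction $h/10$ of each window. Lemma 5(ii) with $\chi_2$ gives

$$P(|V_i|\le4\text{ for all }i\in S)\le e^{-h^2|S|/50}. \tag{17}$$

*Contrasts.* Take an arc made of windows of a common length, and let $v_1,v_2,\dots$ be the window means of $V$. For disjoint nonempty index sets $S,S'$, put

$$W=\sum_{i\in S,\,j\in S'}\frac1{(i-j)^2},\qquad \mathcal F=W^{-1/2}\sum_{i\in S,\,j\in S'}\frac{v_i-v_j}{(i-j)^2}.$$

We call $\mathcal F$ a *contrast*. The Cauchy–Schwarz inequality and $J(n)\ge cn^{-2}$ give

$$\mathcal F^2\le\sum_{i\in S,\,j\in S'}\frac{(v_i-v_j)^2}{(i-j)^2}\le4\sum_{k<k'\text{ in the arc}}\frac{(V_k-V_{k'})^2}{(k-k')^2}\le C\mathcal E_{\rm arc},$$

where $\mathcal E_{\rm arc}$ is the part of $\mathcal E$ internal to the arc. A sum of $q$ contrasts in disjoint arcs therefore has square at most $Cq\mathcal E$. By Lemma 5(iii),

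$$P(q\text{ prescribed contrasts in disjoint arcs are all}\ge t)\le e^{-cgqt^2}. \tag{18}$$

The constant $c$ does not depend on the window length.

*Scales.* Choose a large integer $M_0$, and put

$$M_k=2^kM_0,\qquad L_{k+1}=M_kL_k,\qquad \delta_k=\sum_{j<k}M_j^{-1/2}\le h/10.$$

A window of length $L_k$ is *high* if its mean is at least $1-\delta_k$ and $V>0$ on all but a fraction $\delta_k$ of it. It is *low* if it is high for $-V$. A pair of adjacent windows is a *defect* unless both are high or both are low.

We prove by induction that the defects at scale $k$ are $M_k^{-2}$-sparse. This suffices, because a window that is neither high nor low forms a defect with its right neighbour.

At each scale, the pairs fall into two families of disjoint arcs. In each family we exhibit two possible causes of a defect. The defects then lie in a union of four sets, and if each is $p$-sparse, the union is $4p^{1/4}$-sparse.

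*The first scale.* In a defect at scale $0$, either $|V|\le4$ on all $2L_0$ bonds, or two neighbouring values differ by more than $1/L_0$. Otherwise $V>2$ throughout or $V<-2$ throughout. By Eqs. (17) and (18), the two causes are sparse with parameters $e^{-h^2L_0/25}$ and $4L_0e^{-cg/L_0^2}$. We choose $L_0$ large, and then $g$ large.

*The induction step.* Write $M=M_k$. A pair at scale $k+1$ consists of $2M$ windows at scale $k$. It is enough to bound each cause by $p=2^{-16}M^{-8}$, since then $4p^{1/4}=M_{k+1}^{-2}$.

The first cause is that the arc contains at least nine defects at scale $k$. By induction, this is sparse with parameter $(2M)^9M^{-18}\le p$.

Otherwise, cut the arc at its defects into at most nine runs. Each run of two or more windows is entirely high or entirely low. Call a run *long* if it has at least $M^{1/8}$ windows. At least one run is long. There are three cases.

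(a) *Two adjacent window means differ by more than $M^{1/8}$.* These two windows give a contrast of at least $M^{1/8}$.

(b) *There are both a long high run and a long low run.* Let $S=\{i:v_i>0\}$, and let $S'$ be its complement. The set $S$ is a union of runs, so it is one of at most $2(2M)^8$ possible sets.

For an integer $1\le t\le M^{1/8}/2$, slide a block of $2t$ consecutive windows from one long run to the other. At some position exactly $t$ of them belong to $S$. So at least $t^2$ pairs in $S\times S'$ are within distance $2t$. Using $u^{-2}\ge c\sum_{t\ge u/2}t^{-3}$ for each distance $u$, we obtain $W\ge c\log M$.

For $i\in S$ and $j\in S'$ we have $v_i-v_j\ge0$. Moreover $v_i-v_j\ge1/2$, unless both windows are neither high nor low. There are at most nine such windows. Hence

$$\mathcal F\ge\frac{W-81}{2\sqrt W}\ge c\sqrt{\log M}.$$

(c) *Neither (a) nor (b) holds.* Say all long runs are high. At most $9M^{1/8}$ windows lie outside them. Each of these is within $9M^{1/8}$ steps of a high window, so its mean is at least $1-\delta_k-9M^{1/4}$. Both windows at scale $k+1$ therefore have mean at least

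$$1-\delta_k-81M^{-5/8}\ge1-\delta_{k+1}.$$

In each of them, $V\le0$ on a fraction at most $\delta_k+9M^{-7/8}\le\delta_{k+1}$. Both are high, so the pair is not a defect.

The second cause is thus that one of at most $3(2M)^8$ prescribed contrasts is at least $c\sqrt{\log M}$. By Eq. (18), this is sparse with parameter $3(2M)^8M^{-cg}$. For large $g$ this is at most $p$ at all scales simultaneously. The induction is complete.

### E. Autocorrelation and cumulants of the perturbed model

*The tail.* Write $e(\theta)=|2\sin(\theta/2)|^\alpha$. The right side of Eq. (5) is a smooth function of the two variables $\theta$ and $e$. It is even in $\theta$, and its $e$-derivative at $(0,0)$ is negative. Hence

$$f_x(\theta)=f_x(0)-b\,e(\theta)+R(\theta),\qquad b>0,$$

where $|R^{(j)}(\theta)|\le C|\theta|^{2\alpha-j}$ for $j\le4$ and $0<|\theta|\le\pi$.

Split the Fourier integral of $R$ with a smooth cutoff at $|\theta|\approx1/n$, and integrate the outer part by parts four times. Both parts are $O(n^{-1-2\alpha})$. By Eq. (6), the covariance of $x$ is asymptotic to $bJ(n)$. Since also $f_x\ge1/Q\ge1/5$, the series is admissible. This proves Theorem 2(a).

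*The limit $g\to\infty$.* The variance of the perturbation tends to zero by dominated convergence.

For the cumulants, let $\|\cdot\|_1$ be the sum of the absolute Fourier coefficients, which is submultiplicative. Equation (6) and a geometric series show that $1/D$ has nonnegative coefficients. Thus $\|1/D\|_1=h^{-2}$. The identity

$$\frac1{QD}=\frac1{Q(0)D}+\frac{|2\sin(\theta/2)|^{2-\alpha}}{g\,Q(0)\,Q}\Big(1-\frac{h^2}D\Big)$$

and $\epsilon\le h$ give $\|\epsilon^2/(QD)\|_1\le1/4+O(1/g)$. Therefore

$$f_x=\frac1Q+\frac{Q-\epsilon^2}{Q^2D}\Big(1+\frac{\epsilon^2}{QD}\Big)^{-1}$$

has bounded norm as $g\to\infty$. By Appendix A, the functions $\Lambda$ form a normal family on a disc independent of $g$. For small real $s$ they converge to $\Psi(s)-\Psi(0)$, by Eq. (8) and Lemma 5(i).

It remains to identify this limit. The operator $T_{s,z}$ is compact and symmetric with a strictly positive kernel. Its norm is therefore a simple eigenvalue, so $\lambda$ is smooth. It is also even in $z$ and satisfies $\lambda\le|s|$.

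Completing the square in the Gaussian integral $\operatorname{tr}T_{0,z}^N$ gives $\lambda(0,z)\le\lambda(0,0)$. Thus $\lambda(0,z)-h^2z^2/2$ has a unique, nondegenerate maximum at $z=0$. By evenness and continuity, the maximum stays at $z=0$ for small $|s|$.

The limit is therefore $\lambda(s,0)-\lambda(0,0)$, which is $\Lambda(s)$ for the unperturbed AR(1) model. Vitali's theorem gives the convergence of every $K_k$, and this proves Theorem 2(b). ∎
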